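\documentclass[british]{article}
\usepackage[T1]{fontenc}
\usepackage{parskip,mathtools,amsmath,amsthm,amssymb,geometry,babel}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IV}{\mathbb{V}}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title{Sharp Bounds on the Manipulation of Estimated Voting Weights
in a Non-Critical Curie-Weiss Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In a two-tier voting system with Curie-Weiss voters, the optimal
weight of a group grows with its cohesion. If the weight is estimated from
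past votes, the group gains by appearing more cohesive than it is. We study a
group of $N$ voters observed in $n$ rounds, when the voting records of an
unknown coalition of at most $K\leq N/3$ voters may be false. We assume that
$N$ is large and that the coupling parameter lies in a known compact
subinterval of $(0,1)$ or of $(1,\infty)$. The weight is then of order
$a_N=\sqrt N$ or $a_N=N$, respectively. The maximum likelihood estimator can
be given a bias of order at least $\min\{a_N,K\}$ which persists as
$n\to\infty$. We prove that the minimax error over all estimators has the
exact order $\min\{a_N,(\sqrt N+K)/\sqrt n\}$, with no logarithmic factor. The
lower bound holds even for coalitions which are formed in advance and act round
by round. The upper bound holds even for coalitions chosen with knowledge of
the whole sample. The estimator attaining it does not use $K$, but it is not
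computationally efficient.
\end{abstract}

\section{Introduction}

The Curie-Weiss model is the simplest description of a ferromagnet that has a
phase transition (see \cite{Ellis}). When its spins are read as `yes' and `no'
votes, it describes a population whose members tend to agree with one another,
and its coupling parameter $\beta$ measures that tendency.

This reading matters for councils in which each of several groups has one
representative. Following Felsenthal and Machover \cite{FM}, one looks for
voting weights that keep the council close to a popular vote. Kirsch
\cite{Kirsch} showed that for independent groups the optimal weight of a group
is the expected absolute value of its voting margin. Ballesteros, Mena,
Siri-J\'egousse, and Toth \cite{BMST} turned this into a statistical procedure:
estimate $\beta$ by maximum likelihood from $n$ past votes, and calculate the
weight from the estimate. They proved consistency, asymptotic normality, and a
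large deviation principle. They also proved that the weight is strictly
increasing in $\beta$.

The data are thus produced by the very people who benefit from a high estimate.
The present article asks how far the guarantees of \cite{BMST} can be extended
to a sample in which up to $K$ of the $N$ voters of a group do not vote
sincerely. We answer this question up to constant factors for large $N$ and
$K\leq N/3$, with $\beta$ in a known compact interval on one side of the
critical value $1$ and away from $0$. A coalition increases the best possible
error from order $\sqrt{N/n}$ to order $(\sqrt N+K)/\sqrt n$, until the error
reaches the order of the weight itself. For large coalitions this rate cannot be
reached with the sufficient statistic of \cite{BMST}, nor with any other function
of the voting margins. One has to follow individual voters across rounds.

The programme begun in \cite{BMST} has been continued with large population
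approximations \cite{BNT1}, samples from subsets of the voters \cite{BNT2}, and
interacting groups \cite{BFGT}, all for sincere votes. Robust estimation of Ising
models has been studied when entire observations are corrupted \cite{DKSS}; see
also \cite{ASZ} for manipulation attacks on discrete distributions. A coalition
instead corrupts the same few coordinates of every observation. The closest results
known to us concern two other models. Acharya et al.\ \cite{AJKSZ} estimate the
density of a random graph with corrupted vertices. Canonne et al.\ \cite{CHLLN}
test whether a Gaussian mean vanishes when some sample points are corrupted. If
voters are regarded as sample points and rounds as coordinates, their threshold for
adaptive contamination has the same scaling as ours for $\beta<1$. In both articles,
the upper and lower bounds agree up to logarithmic factors.

Our method avoids such factors. We first construct a statistic that changes by at
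most $1$ when a voter's record is replaced, and that separates the model from a
distinctly noisier version of it. No logarithm arises at this coarse scale. We then
average the statistic over all intermediate noise levels. Noise acts on each voter
separately, so the average is still insensitive to single voters, while the coarse
separation becomes a lower bound on a \emph{derivative}. Finally, away from the
critical point, adding a little noise is almost the same as lowering $\beta$.

Several ingredients come from earlier work. The coarse statistics adapt the comparison
of large subsets from \cite{SCV,AJKSZ}, distances to sets of samples as in \cite{DL},
and bounded influence functions applied in every direction as in \cite{CG}. The lower
bound is a sequential version of the two-point argument for Huber's contamination
model (see \cite{CGR}). Averaging along a semigroup is a standard operation, but we
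have not seen it used to remove the logarithm from a robust estimation rate.

There are two limitations. We do not treat the critical point $\beta=1$, and our
estimator involves a search over exponentially many sets of voters.

Section \ref{sec:model} introduces the model. The main results, Propositions
\ref{prop:margins} and \ref{prop:forgery} and Theorem \ref{thm:main}, are stated in
Section \ref{sec:results} and proved in Sections \ref{sec:props} and \ref{sec:thm}.
Section \ref{sec:weights} draws the consequences for two-tier voting systems. The
Appendix lists the standard tools we use.

\section{The Curie-Weiss Model}\label{sec:model}

The groups in \cite{BMST} are independent, so we consider a single group until
Section \ref{sec:weights}. We write $\IN_N\coloneqq\{1,\ldots,N\}$ and
$\Omega_N\coloneqq\{-1,1\}^N$.

\begin{defn}
The \emph{Curie-Weiss model} with $N$ voters and coupling parameter $\beta$ gives
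each configuration $x\in\Omega_N$ the probability
\[
Z_{\beta,N}^{-1}\exp\Bigg(\frac{\beta}{2N}\Big(\sum_{i=1}^Nx_i\Big)^2\Bigg),
\]
where $Z_{\beta,N}$ is the normalising constant. For $U\subset\IN_N$, let $S_U$ be
the sum of the votes in $U$. The \emph{voting margin} is $S\coloneqq S_{\IN_N}$, and
the \emph{optimal weight} is $w(\beta)\coloneqq\IE_\beta|S|$.
\end{defn}

\begin{notation}
We fix a compact interval $I$ of positive length which is contained in $(0,1)$ (high
temperature) or in $(1,\infty)$ (low temperature), and set
\[
a_N\coloneqq\begin{cases}\sqrt N&\text{if }I\subset(0,1),\\
N&\text{if }I\subset(1,\infty).\end{cases}
\]
The letters $c$ and $C$ denote positive constants which depend only on $I$ and may
change from line to line, and $f\asymp g$ means $cg\leq f\leq Cg$. We always assume
$N\geq N_0$, where $N_0$ depends only on $I$. The symbol $\IV$ denotes variance,
$\|\cdot\|$ the Euclidean norm, and $\|\cdot\|_p$ the $L^p$ norm of a random variable.
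The sub-exponential and sub-Gaussian norms are $\|\cdot\|_{\psi_1}$ and
$\|\cdot\|_{\psi_2}$.
\end{notation}

We will use the classical representation of the model as a mixture of independent
votes. Let $Y$ have density proportional to $\exp(-NV_\beta(y))$ on $\IR$, where
\[
V_\beta(y)\coloneqq\frac{y^2}{2\beta}-\ln\cosh y.
\]
Given $Y$, let the $N$ votes be independent with mean $\tanh Y$. The probability of a
configuration with margin $s$ is then proportional to
$\int e^{ys-Ny^2/(2\beta)}\,\textup{d}y$, hence to $e^{\beta s^2/(2N)}$, as required.
Let $y_\beta$ be the minimiser of $V_\beta$ on $[0,\infty)$, and set
$m_\beta\coloneqq\tanh y_\beta=y_\beta/\beta$. Both vanish for $\beta<1$, and both are
positive and smooth in $\beta$ for $\beta>1$. The correlation of two distinct votes is
\[
\rho_\beta\coloneqq\IE_\beta\tanh^2Y=\frac{\IE_\beta S^2-N}{N(N-1)}.
\]
It is continuous and increasing in $\beta$, since $\IE_\beta S^2$ has derivative
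$\IV_\beta S^2/(2N)$.

\section{Estimation of the Optimal Weight under Manipulation}\label{sec:results}

\subsection{Manipulated Samples}

A sincere sample $X=(X^{(1)},\ldots,X^{(n)})\in\Omega_N^n$ consists of $n$ independent
configurations, called \emph{rounds}, with margins $S^{(1)},\ldots,S^{(n)}$. The
\emph{record} of voter $i$ is $X_i\coloneqq(X_i^{(1)},\ldots,X_i^{(n)})\in\{-1,1\}^n$.
We measure the distance between two samples by the number of records in which they
differ:
\[
d(x,x')\coloneqq|\{i\in\IN_N\,|\,x_i\neq x_i'\}|.
\]

\begin{defn}
A \emph{$K$-manipulation} is a random element $\tilde X$ of $\Omega_N^n$, defined
jointly with $X$, such that $d(X,\tilde X)\leq K$. It may depend on $\beta$. We call
it \emph{sequential} if
\begin{enumerate}
\item all changes are confined to a coalition of at most $K$ voters, chosen
independently of $X$, and
\item $\tilde X^{(t)}$ depends only on $X^{(1)},\ldots,X^{(t)}$ and on randomness
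independent of $X$.
\end{enumerate}
\end{defn}

\begin{defn}
An estimator $\hat w:\Omega_N^n\to\IR$ has \emph{accuracy} $r$ against a class of
manipulations if
\[
\IP_\beta\{|\hat w(\tilde X)-w(\beta)|>r\}\leq\frac14
\]
for all $\beta\in I$ and all $\tilde X$ in the class. The \emph{minimax error}
$\mathcal R(n,N,K)$ is the infimum of all $r$ such that some estimator has accuracy
$r$ against all $K$-manipulations.
\end{defn}

The estimator of \cite{BMST} is $\hat w_{ML}\coloneqq w(\hat\beta_{ML})$, where
$\hat\beta_{ML}\in[-\infty,\infty]$ is the parameter at which $\IE_\beta S^2$ equals
the average of the observed squared margins.

\subsection{Main Results of the Article}

We begin with estimators that see only the margins.

\begin{prop}\label{prop:margins}
Let $N\geq N_0$ and $1\leq K\leq N/3$.
\begin{enumerate}
\item Let $\beta\in I$, and suppose $K$ fixed voters always side with the majority of
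the others. Then $\hat w_{ML}$ converges almost surely, as $n\to\infty$, to a limit
which is at least $w(\beta)+c\min\{a_N,K\}$.
\item Let $K\geq C\sqrt{N\ln(2n)}$. If an estimator depends only on the $n$ observed
margins and has accuracy $r$ against all sequential $K$-manipulations, then
$r\geq c\min\{a_N,K\}$.
\end{enumerate}
\end{prop}

Access to the records does not rule out manipulation either. A coalition can imitate a
more cohesive group whose members are all sincere.

\begin{prop}\label{prop:forgery}
Let $N\geq N_0$, and let $\beta<\beta'$ in $I$ satisfy
$w(\beta')-w(\beta)\leq cK/\sqrt n$. Then a sample with parameter $\beta$ has a
$K$-manipulation whose distribution is within total variation distance $1/10$ of that
of a sincere sample with parameter $\beta'$.
\end{prop}

The main theorem says that $K/\sqrt n$ is exactly the order of what a coalition can
achieve.

\begin{thm}\label{thm:main}
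Let $I$ be a compact subinterval of $(0,1)$ or of $(1,\infty)$ of positive length. For
all $N\geq N_0$, $n\in\IN$, and $0\leq K\leq N/3$,
\[
\mathcal R(n,N,K)\asymp r^*\coloneqq\min\Big\{a_N,\frac{\sqrt N+K}{\sqrt n}\Big\}.
\]
More precisely:
\begin{enumerate}
\item If an estimator has accuracy $r$ against all sequential $K$-manipulations, then
$r\geq cr^*$.
\item There is an estimator, depending on $I$, $n$, and $N$ but not on $K$, which has
accuracy $Cr^*$ against all $K$-manipulations.
\end{enumerate}
\end{thm}

\section{Proof of Propositions \ref{prop:margins} and \ref{prop:forgery}}
\label{sec:props}

We first collect the facts about the model that all our proofs need. Let
$R\coloneqq|Y|$, and let $p$ be its density on $[0,\infty)$.

The function $V_\beta'(y)=y/\beta-\tanh y$ vanishes on $[0,\infty)$ only at $0$ and
$y_\beta$. These zeros are simple because $\beta\neq1$, and $V_\beta'$ grows linearly.
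By the compactness of $I$, we have $|V_\beta'(y)|\geq c\min\{y,|y-y_\beta|\}$.
Integration gives
\begin{equation}\label{eq:V}
|V_\beta(y)-V_\beta(z)|\geq c(y-z)^2
\quad\text{for all }y,z\geq0\text{ on the same side of }y_\beta.
\end{equation}
We also have $V_\beta''\leq1/\beta$, which bounds the normalising constant of $p$.
Hence
\begin{equation}\label{eq:p}
p(y)\leq C\sqrt N\exp\big(-cN(y-y_\beta)^2\big).
\end{equation}

\begin{lem}\label{lem:moments}
The following statements hold for all $\beta\in I$:
\begin{enumerate}
\item $\big\||S_U|-|U|m_\beta\big\|_{\psi_2}\leq C\sqrt N$ for all $U\subset\IN_N$, and
$\|S^2-N^2m_\beta^2\|_4\leq C\sqrt N\,a_N$.
\item $\rho_\beta\asymp a_N^2/N^2$ and $\|R\|_4\leq Ca_N/N$.
\item $\IE_\beta\big[|S_U|(1-\tanh R)\big]\geq ca_N$ whenever $|U|\geq N/2$.
\item $\IV_\beta|S|\asymp N$ and $w'(\beta)\asymp a_N$.
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{eq:p}, $\|R-y_\beta\|_{\psi_2}\leq C/\sqrt N$. By Hoeffding's inequality
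conditionally on $Y$, $\|S_U-|U|\tanh Y\|_{\psi_2}\leq C\sqrt N$. These bounds give the
first part of statement 1. The second part follows from
$S^2-N^2m_\beta^2=D(D+2Nm_\beta)$, where $D\coloneqq|S|-Nm_\beta$, and from
$Nm_\beta\leq a_N$.

The bound \eqref{eq:p} also yields $\|R\|_4\leq Ca_N/N$ and
$\IP_\beta\{R\geq ca_N/N\}\geq1/2$. This proves statement 2.

The event $\{R\leq y_\beta+1\}$ has probability at least $0.99$ for large $N$. On this
event, and for $|U|\geq N/2$, the atoms of the conditional distribution of $S_U$ given
$Y$ are binomial probabilities of size at most $C/\sqrt N$. Therefore, with probability
at least $0.9$, both $R\leq y_\beta+1$ and $|S_U|\geq ca_N$ hold. Here we use the bound
on the atoms at high temperature and statement 1 at low temperature. Statement 3 follows.

Let $S'$ be an independent copy of $S$. The bound on the atoms shows that
$\big||S|-|S'|\big|\geq c\sqrt N$ with probability at least $0.9$. Hence
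$\IV_\beta|S|\geq cN$, and
\[
w'(\beta)=\frac{\Cov_\beta(|S|,S^2)}{2N}
=\frac{\IE_\beta\big[(|S|-|S'|)^2(|S|+|S'|)\big]}{4N}\geq ca_N.
\]
The upper bounds in statement 4 follow from statement 1 and the Cauchy-Schwarz
inequality.
\end{proof}

\begin{lem}\label{lem:coupling}
For $\beta,\beta'\in I$, the corresponding variables $Y$ and $Y'$ can be coupled so that
\[
\|Y-Y'\|_2\leq C|\beta-\beta'|\,a_N/N.
\]
\end{lem}

\begin{proof}
We have $g(z)\coloneqq\partial_\beta\ln p(z)=N(z^2-\IE_\beta R^2)/(2\beta^2)$. As $\beta$
varies, a quantile of $R$ located at $y$ moves with velocity
\[
v(y)=-\frac1{p(y)}\int_0^yg(z)p(z)\,\textup{d}z
=\frac1{p(y)}\int_y^\infty g(z)p(z)\,\textup{d}z.
\]
We use the first expression if $y<y_\beta$ and the second otherwise. In either case,
\eqref{eq:V} gives $p(z)/p(y)\leq e^{-cN(z-y)^2}$ on the range of integration. Thus
\[
|v(y)|\leq C\big(\sqrt N\,|y^2-\IE_\beta R^2|+y+N^{-1/2}\big).
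\]
Since $\|R^2-y_\beta^2\|_2\leq\|R-y_\beta\|_4\|R+y_\beta\|_4\leq Ca_N/N^{3/2}$, we obtain
$\|v(R)\|_2\leq Ca_N/N$. Couple $|Y|$ and $|Y'|$ through their quantiles, give them a
common independent sign, and apply Minkowski's inequality to the integral over the
parameter.
\end{proof}

For a sample, we write $\boldsymbol Y=(Y_1,\ldots,Y_n)$ for the mixing variables of the
$n$ rounds. Given $\boldsymbol Y=y$, the records $X_1,\ldots,X_N$ are i.i.d. Their
distribution is the product measure $Q_y$ on $\{-1,1\}^n$ with means $\tanh y_t$.

\begin{proof}[Proof of Proposition \ref{prop:margins}]
Fix a coalition of $K$ voters, and let $U$ be its complement.
\begin{enumerate}
\item Let the coalition vote `yes' if $S_U=0$. The observed margin satisfies
$|\tilde S|=|S_U|+K$, so $\tilde S^2-S^2\geq2(K|S_U|-S_US_{U^c})$. Conditioning on $Y$
and using Lemma \ref{lem:moments}, we find
\[
\IE_\beta\tilde S^2-\IE_\beta S^2\geq2K\,\IE_\beta\big[|S_U|(1-\tanh R)\big]\geq cKa_N.
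\]
By the law of large numbers, $\hat\beta_{ML}$ converges to the solution $\beta^*$ of
$\IE_{\beta^*}S^2=\IE_\beta\tilde S^2$. We apply Lemma \ref{lem:moments} on a slightly
larger interval than $I$. There, the derivative of $\IE_\beta S^2$ is at most $Ca_N^2$,
so $\beta^*\geq\beta+c\min\{1,K/a_N\}$. The claim follows because $w'\geq ca_N$ on that
interval and $w$ is increasing on $\IR$.

\item Choose $\beta,\beta'\in I$ with $\beta'-\beta=c\min\{1,K/a_N\}$, where $c$ is so
small that $N|m_{\beta'}-m_\beta|\leq K/4$. Let $s\geq0$ be an integer of the same parity
as $N$ with $\big|s-|U|m_\beta\big|\leq1$. By Lemma \ref{lem:moments} and a union bound,
under either parameter,
\[
\big||S_U^{(t)}|-s\big|\leq\frac K2+1\leq K\quad\text{for all }t\in\IN_n
\]
holds with probability at least $1-2ne^{-cK^2/N}\geq9/10$. In each round where this
inequality holds, the coalition votes so that the margin equals $s$ times the sign of
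$S_U^{(t)}$, using a fair coin if $S_U^{(t)}=0$. Under both parameters, the observed
margins are then within total variation distance $1/10$ of i.i.d.\ uniform variables on
$\{-s,s\}$. Lemma \ref{lem:two} and $w'\geq ca_N$ complete the proof.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:forgery}]
Couple $Y_t$ and $Y_t'$ by Lemma \ref{lem:coupling}, independently for each $t$. Given
these variables, couple each voter's records $X_i$ and $X_i'$ maximally, independently
for each $i$. Lemmas \ref{lem:affinity} and \ref{lem:moments} yield
\[
\IE\,d(X,X')\leq\frac N2\,\IE\|\boldsymbol Y-\boldsymbol Y'\|
\leq C\sqrt n\,a_N(\beta'-\beta)\leq C\sqrt n\,\big(w(\beta')-w(\beta)\big)\leq\frac K{10}.
\]
Set $\tilde X\coloneqq X'$ if $d(X,X')\leq K$ and $\tilde X\coloneqq X$ otherwise. By
Markov's inequality, $\IP\{\tilde X\neq X'\}\leq1/10$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:thm}

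\subsection{The Lower Bound}

The coalition in Proposition \ref{prop:forgery} is chosen after all votes are known. To
remove this advantage, we build a distribution of records which nearly dominates both
$Q_y$ and $Q_{y'}$ and can be sampled without knowledge of later rounds.

\begin{lem}\label{lem:sequential}
Let $0<\varepsilon<1/2$ and $y,y'\in\IR^n$. Let $\pi_t$ and $\pi_t'$ be the distributions
of the first $t$ coordinates under $Q_y$ and $Q_{y'}$. For all $t$ with
$\sum_{k\leq t}(y_k-y_k')^2\leq4\varepsilon^2$, there are probability measures $\nu_t$ on
$\{-1,1\}^t$ such that
\begin{enumerate}
\item $\nu_t$ depends only on $\varepsilon$ and $(y_k,y_k')_{k\leq t}$, and has marginal
$\nu_{t-1}$,
\item $\nu_t\geq(1-\varepsilon)\max\{\pi_t,\pi_t'\}$ pointwise.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\alpha_t\coloneqq\alpha(y_t,y_t')$ be the affinity from Lemma \ref{lem:affinity}. Set
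\[
b_0\coloneqq\sqrt{1-\varepsilon^2/(1-\varepsilon)^2},\qquad b_t\coloneqq b_{t-1}/\alpha_t.
\]
For the values of $t$ under consideration,
$b_t^2\leq\exp\big(-\varepsilon^2+\frac14\sum_{k\leq t}(y_k-y_k')^2\big)\leq1$. On
$\{-1,1\}^t$, define
\[
G_t^{\pm}\coloneqq\pi_t+\pi_t'\pm2b_t\sqrt{\pi_t\pi_t'}\geq0,\qquad
G_t\coloneqq\frac12\Big(\pi_t+\pi_t'+\sqrt{G_t^+G_t^-}\Big).
\]
Since $G_t^+G_t^-\geq(\pi_t-\pi_t')^2$, we have $G_t\geq\max\{\pi_t,\pi_t'\}$. Moreover,
$G_0=1+\sqrt{1-b_0^2}=1/(1-\varepsilon)$.

Let $\sum'$ denote summation over the last coordinate. From $b_t\alpha_t=b_{t-1}$ we get
$\sum'G_t^\pm=G_{t-1}^\pm$. The Cauchy-Schwarz inequality then gives
$\sum'G_t\leq G_{t-1}$. Define $\nu_0\coloneqq1$ and
$\nu_t\coloneqq\nu_{t-1}G_t/\sum'G_t$. The first property holds by construction, and
$\nu_t\geq(1-\varepsilon)G_t$ follows by induction.
\end{proof}

\begin{proof}[Proof of statement 1 of Theorem \ref{thm:main}]
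Let $\beta$ and $\beta'=\beta+\delta$ lie in $I$, so that
$w(\beta')-w(\beta)\geq ca_N\delta$.

The second derivative of $\ln Z_{\beta,N}$ is $\IV_\beta S^2/(4N^2)\leq Ca_N^2/N$. Hence
the relative entropy between the two sincere samples is at most $Cn\delta^2a_N^2/N$. We
take $\delta=c\sqrt N/(a_N\sqrt n)$. Pinsker's inequality and Lemma \ref{lem:two} give
$r\geq c\sqrt{N/n}$.

It remains to show $r\geq c\min\{a_N,K/\sqrt n\}$ for $K\geq1$. Set
\[
\varepsilon\coloneqq\frac K{20N},\qquad
\delta\coloneqq c\min\Big\{1,\frac K{a_N\sqrt n}\Big\}.
\]
Let $(Y_t,Y_t')$, $t\in\IN_n$, be independent copies of the coupling in Lemma
\ref{lem:coupling}. If $c$ is small, the event
$E\coloneqq\{\|\boldsymbol Y-\boldsymbol Y'\|\leq2\varepsilon\}$ has probability at least
$9/10$ by Markov's inequality.

Suppose the true parameter is $\beta$. Before the first round, each voter joins the
coalition independently with probability $\varepsilon$. In round $t$, the coalition draws
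$Y_t$ from its conditional distribution given $X^{(t)}$, and then $Y_t'$ from its
conditional distribution given $Y_t$. By Lemma \ref{lem:sequential},
\[
\varepsilon^{-1}\big(\nu_t-(1-\varepsilon)\pi_t\big),\qquad t=0,1,\ldots,
\]
is a consistent family of probability measures, and its $t$-th member is known in round
$t$. Each coalition member independently generates a record from this family, one vote at
a time. If the condition of the lemma fails, the members vote sincerely from then on. If
the true parameter is $\beta'$, the coalition draws $Y_t'$ first and uses $\pi_t'$ in
place of $\pi_t$.

Under both parameters, $(\boldsymbol Y,\boldsymbol Y')$ has the same distribution. Given
any value of it in $E$, the observed records are i.i.d.\ with distribution $\nu_n$. So the
two observed samples are within total variation distance $1/10$.

To obtain $K$-manipulations, we dissolve the coalition at the outset if it has more than
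$K$ members. This has probability at most $1/20$ under each parameter. The resulting
manipulations are sequential, and their distributions are within distance $1/5$. Lemma
\ref{lem:two} gives $r\geq ca_N\delta$.
\end{proof}

\subsection{Stable Statistics and Noise}

\begin{defn}
A function $F:\Omega_N^n\to\IR$ is \emph{stable} if $|F(x)-F(x')|\leq d(x,x')$ for all
$x,x'$, and $F$ is unchanged when all the votes of any one round are reversed.
\end{defn}

\begin{lem}\label{lem:variance}
If $F$ is stable, then $\IV_\beta F\leq CN$ for all $\beta\in I$ and all $n\in\IN$.
\end{lem}

\begin{proof}
Given $\boldsymbol Y$, the records are independent, so the Efron-Stein inequality bounds
the conditional variance by $N/2$. Let $f(y)\coloneqq\IE[F\,|\,\boldsymbol Y=y]$. This
smooth function depends only on $|y_1|,\ldots,|y_n|$. Coupling the records maximally and
using Lemma \ref{lem:affinity}, we get $|f(y)-f(y')|\leq N\|y-y'\|/2$.

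For $y>y_\beta$, \eqref{eq:V} implies
\[
\int_y^\infty p(z)\,\textup{d}z\int_{y_\beta}^y\frac{\textup{d}z}{p(z)}
=\int_y^\infty\frac{p(z)}{p(y)}\,\textup{d}z\int_{y_\beta}^y\frac{p(y)}{p(z)}\,\textup{d}z
\leq\frac CN.
\]
The same bound holds for $\int_0^yp\int_y^{y_\beta}1/p$ if $y<y_\beta$. By Theorem
\ref{thm:hardy}, applied on each side of $y_\beta$, the variable $R$ satisfies a
Poincar\'e inequality with constant $C/N$. Tensorisation yields
$\IV_\beta f(\boldsymbol Y)\leq(C/N)(N/2)^2\leq CN$.
\end{proof}

For $u\geq0$, \emph{noise of level $u$} multiplies each of the $nN$ votes by an
independent sign with mean $e^{-u}$. Let $P_uF(x)$ be the expected value of $F$ at the
noisy version of $x$. The operators $P_u$ form a semigroup with generator
\[
\mathcal LF(x)=\frac12\sum_{t=1}^n\sum_{i=1}^N\big(F(x^{t,i})-F(x)\big),
\]
where $x^{t,i}$ is $x$ with the vote of voter $i$ in round $t$ reversed. If $F$ is stable,
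then so is $P_uF$, because we can apply the same signs to two samples.

The next proposition is the central step of the proof.

\begin{prop}\label{prop:amplify}
Let $H$ be stable, $\tau>0$, and $J\subset I$ a closed interval. Suppose that
\begin{equation}\label{eq:gap}
\frac{\IE_\beta H-\IE_\beta P_\tau H}{\tau}\geq c_0\sqrt n\,a_N,\qquad\beta\in J,
\end{equation}
for a constant $c_0>0$ depending only on $I$. Then
$F\coloneqq\tau^{-1}\int_0^\tau P_uH\,\textup{d}u$ is stable, and for $N\geq N_0$,
\[
\frac{\textup{d}}{\textup{d}\beta}\IE_\beta F\geq c\sqrt n\,a_N,\qquad\beta\in J.
\]
Furthermore, there is an estimator $\hat w_J$ such that for all $\beta\in J$, all $K$, and
all $K$-manipulations,
\begin{equation}\label{eq:error}
|\hat w_J(\tilde X)-w(\beta)|\leq C\,\frac{|F(X)-\IE_\beta F|+K}{\sqrt n}.
\end{equation}
\end{prop}

\begin{proof}
$F$ is an average of stable functions, and $-\mathcal LF=(H-P_\tau H)/\tau$.

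Reversing a vote $x_i$ in a round with margin $s$ multiplies the probability of the sample
by $\exp(2\beta(1-x_is)/N)$. A change of summation variable therefore gives
\[
\IE_\beta\mathcal LF=\IE_\beta\Big[F\sum_{t=1}^n\ell(S^{(t)})\Big],\qquad
\ell(s)\coloneqq\frac N2\Big(e^{2\beta/N}h\big(s^2/N^2\big)-1\Big),
\]
where $h(z)\coloneqq\cosh(2\beta\sqrt z)-\sqrt z\sinh(2\beta\sqrt z)$ is entire. The same
identity for a constant function shows $\IE_\beta\ell(S)=0$.

We expand $h$ at $m_\beta^2$. At high temperature, $h'(0)=-2\beta(1-\beta)$. At low
temperature, the relation $m_\beta=\tanh(\beta m_\beta)$ yields
\[
h'(m_\beta^2)=\beta-\frac1{1-m_\beta^2}=-\frac{\beta V_\beta''(y_\beta)}{1-m_\beta^2}.
\]
In both cases, $\kappa\coloneqq-e^{2\beta/N}h'(m_\beta^2)$ lies in $[c,C]$. Taylor's
theorem and Lemma \ref{lem:moments} give
\[
\ell(S)=\text{const}-\kappa\frac{S^2}{2N}+\eta(S),\qquad
\|\eta(S)\|_2\leq CN\big\|S^2/N^2-m_\beta^2\big\|_4^2\leq C\frac{a_N^2}{N^2}.
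\]
The derivative of $\IE_\beta F$ is the covariance of $F$ with $\sum_t(S^{(t)})^2/(2N)$.
Consequently,
\[
\kappa\,\frac{\textup{d}}{\textup{d}\beta}\IE_\beta F
=\frac{\IE_\beta H-\IE_\beta P_\tau H}\tau+\Cov_\beta\Big(F,\sum_{t=1}^n\eta(S^{(t)})\Big).
\]
By Lemma \ref{lem:variance} and the independence of the rounds, the last term has absolute
value at most $C\sqrt{Nn}\,a_N^2/N^2\leq C\sqrt n\,a_N/\sqrt N$. For large $N$, this is at
most half of the right-hand side of \eqref{eq:gap}, which proves the bound on the
derivative.

Let $\hat\beta$ minimise $|F(\tilde X)-\IE_\gamma F|$ over $\gamma\in J$, and set
$\hat w_J\coloneqq w(\hat\beta)$. Then
\[
c\sqrt n\,a_N|\hat\beta-\beta|\leq|\IE_{\hat\beta}F-\IE_\beta F|
\leq2|F(\tilde X)-\IE_\beta F|\leq2|F(X)-\IE_\beta F|+2K.
\]
Since $w'\leq Ca_N$, \eqref{eq:error} follows.
\end{proof}

\subsection{The Upper Bound}

We now need stable functions that satisfy \eqref{eq:gap}. Let $\IE_{\beta,u}$ and
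$\IP_{\beta,u}$ refer to a sincere sample after noise of level $u$. Given $\boldsymbol Y$,
its records are i.i.d., with independent coordinates and mean vector
\[
\mu\coloneqq e^{-u}(\tanh Y_1,\ldots,\tanh Y_n).
\]
The construction depends on the size of
\[
\theta\coloneqq\sqrt n\,a_N/N.
\]
Note that $\theta\geq\sqrt{n/N}$, that $n\rho_\beta\asymp\theta^2$, and that
$\IE_{\beta,u}\|\mu\|^2=e^{-2u}n\rho_\beta$.

We call $U\subset\IN_N$ \emph{large} if $|U|\geq N/3$. The mean agreement between the
members of $U$ is
\[
q_U(x)\coloneqq\frac1{|U|(|U|-1)}\sum_{i,j\in U,\,i\neq j}\langle x_i,x_j\rangle.
\]

\begin{lem}\label{lem:subsets}
There is a constant $C_1$ such that, if $\theta\geq1$ and $\Delta\coloneqq C_1\theta$, then
for all $\beta\in I$ and $u\geq0$,
\[
\IP_{\beta,u}\big\{|q_U-e^{-2u}n\rho_\beta|\leq\Delta\text{ for all large }U\big\}\geq0.95.
\]
\end{lem}

\begin{proof}
Condition on $\boldsymbol Y$, and set $\xi_i\coloneqq X_i-\mu$. Then
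\[
q_U-\|\mu\|^2=\frac2{|U|}\sum_{i\in U}\langle\xi_i,\mu\rangle
+\frac1{|U|(|U|-1)}\sum_{t=1}^n
\Big[\Big(\sum_{i\in U}\xi_i^{(t)}\Big)^2-\sum_{i\in U}\big(\xi_i^{(t)}\big)^2\Big].
\]
For all large $U$, the first term is bounded in absolute value by
$\frac6N\sum_{i=1}^N|\langle\xi_i,\mu\rangle|$, which has conditional expectation at most
$6\|\mu\|$. The expressions in square brackets are independent and centred, with
$\psi_1$ norm at most $CN$. There are at most $2^N$ sets $U$. By Theorem
\ref{thm:bernstein}, the maximum over large $U$ of the absolute value of the second term
has expectation at most
\[
CN^{-2}\cdot N\big(\sqrt{nN}+N\big)=C\big(\sqrt{n/N}+1\big)\leq C\theta.
\]
Finally, $\IE_{\beta,u}\|\mu\|\leq C\theta$, and the standard deviation of $\|\mu\|^2$ is
at most $\sqrt n\,\|R\|_4^2\leq C\theta$. The claim follows from Markov's inequality.
\end{proof}

This estimate is too coarse when $\theta$ is bounded. In that case we use a truncated
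version of $\|s(x)\|$, where $s(x)\coloneqq\sum_ix_i\in\IR^n$ is the vector of margins.
For $L>0$, let
\[
\Phi_L(x)\coloneqq\max_{\|v\|\leq1}\sum_{i=1}^NL\sin\frac{\langle x_i,v\rangle}L.
\]
The function $\Phi_L/(2L)$ is stable. Indeed, each summand lies in $[-L,L]$, and the
reversal of round $t$ is undone by changing the sign of $v_t$.

\begin{lem}\label{lem:sine}
Let $I\subset(0,1)$. For all $\beta\in I$, $u\geq0$, and $L>0$,
\[
\IE_{\beta,u}\big|\Phi_L-\|s\|\big|\leq C(1+\theta)^3\frac{\sqrt{nN}}L.
\]
\end{lem}

\begin{proof}
The function $\varphi(z)\coloneqq z-L\sin(z/L)$ is odd and satisfies
$|\varphi'(z)|\leq|z|/L$ and $|\varphi(z)|\leq z^2/(2L)$. Since
$\|s\|=\max_{\|v\|\leq1}\sum_i\langle X_i,v\rangle$, we have
\[
\big|\Phi_L-\|s\|\big|\leq\max_{\|v\|\leq1}\Big|\sum_{i=1}^N\varphi(\langle X_i,v\rangle)\Big|.
\]
We condition on $\boldsymbol Y$ and write the sum as $Ng(v)+G(v)$, where $g(v)$ is the
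conditional mean of one summand.

If $\|\mu\|\geq1$, then $|g(v)|\leq(1+\|\mu\|^2)/(2L)\leq\|\mu\|^2/L$. If $\|\mu\|<1$, we
compare with the uniform distribution on $\{-1,1\}^n$. Under it,
$\varphi(\langle x,v\rangle)$ has mean $0$ and $L^2$ norm at most $1/L$, and the density
$\prod_t(1+\mu_tx^{(t)})$ of a record has variance at most
$e^{\|\mu\|^2}-1\leq2\|\mu\|^2$. The Cauchy-Schwarz inequality gives
$|g(v)|\leq2\|\mu\|/L$. In both cases,
\begin{equation}\label{eq:mean}
N|g(v)|\leq2N\big(\|\mu\|+\|\mu\|^2\big)/L.
\end{equation}

We bound $G$ by chaining. We have
$|\varphi(z)-\varphi(z')|\leq|z-z'|(|z|+|z'|)/L$ and
$\|\langle X_i,v\rangle\|_{\psi_2}\leq C(1+\|\mu\|)\|v\|$. So for $v,v'$ in the unit
ball, $G(v)-G(v')$ is a sum of $N$ independent centred variables with $\psi_1$ norm at most
$C(1+\|\mu\|)^2\|v-v'\|/L$. For $k\geq1$, take a $2^{-k}$-net of the unit ball with at most
$(3\cdot2^k)^n$ points, and for $k=0$ take $\{0\}$. Link each point to a nearest point of
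the preceding net. As $G$ is continuous and $G(0)=0$, Theorem \ref{thm:bernstein} applied
to the links of each level gives
\begin{equation}\label{eq:chain}
\IE\Big[\max_{\|v\|\leq1}|G(v)|\,\Big|\,\boldsymbol Y\Big]
\leq\frac{C(1+\|\mu\|)^2}L\sum_{k\geq1}2^{-k}\big(\sqrt{Nnk}+nk\big)
\leq\frac{C(1+\|\mu\|)^2}L\big(\sqrt{nN}+n\big).
\end{equation}
Now take expectations in \eqref{eq:mean} and \eqref{eq:chain}, using
$\IE_{\beta,u}\|\mu\|^2\leq C\theta^2$ and $\theta=\sqrt{n/N}$.
\end{proof}

\begin{proof}[Proof of statement 2 of Theorem \ref{thm:main}]
It suffices to achieve accuracy $C(\sqrt N+K)/\sqrt n$. Projecting the estimate onto the
interval $w(I)$, whose length is at most $Ca_N$, then gives accuracy $Cr^*$. We distinguish
three cases. They involve constants $\Lambda\geq1$ and $n_0\geq\Lambda^2$, which depend
only on $I$ and are fixed in the first and the second case, respectively.

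\emph{Case 1: $\theta\geq\Lambda$.} Set $\tau\coloneqq\Lambda/\theta\leq1$. Then
$(1-e^{-2\tau})n\rho_\beta\geq c\tau\theta^2=c\Lambda\theta$. We choose $\Lambda$ so large
that
\begin{equation}\label{eq:drop}
(1-e^{-2\tau})n\rho_\beta\geq9\Delta,\qquad\beta\in I.
\end{equation}
For $j\in\IZ$, define
\begin{align*}
J_j&\coloneqq\{\beta\in I\,|\,|n\rho_\beta-j\Delta|\leq3\Delta\},\\
A_j&\coloneqq\{x\in\Omega_N^n\,|\,q_U(x)\leq(j-5)\Delta\text{ for all large }U\}.
\end{align*}
Each non-empty $J_j$ is a closed interval. Let $\beta\in J_j$. By Lemma \ref{lem:subsets}
and \eqref{eq:drop}, $\IP_{\beta,\tau}(A_j)\geq0.95$. In particular, $A_j$ is non-empty.
It is invariant under the reversal of a round, so
\[
H_j(x)\coloneqq\min_{x'\in A_j}d(x,x')
\]
is stable. As $H_j\leq N$, we have $\IE_\beta P_\tau H_j\leq0.05N$.

Let $E$ be the event in Lemma \ref{lem:subsets} with $u=0$. On $E$, we have
$q_U(X)\geq(j-4)\Delta$ for all large $U$. So $X$ cannot agree with an element of $A_j$ on
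a large set of voters, and $H_j(X)\geq2N/3$. Therefore,
\[
\frac{\IE_\beta H_j-\IE_\beta P_\tau H_j}\tau\geq\frac N{2\tau}
=\frac{\sqrt n\,a_N}{2\Lambda},\qquad\beta\in J_j.
\]
Proposition \ref{prop:amplify} supplies a stable function $F_j$ and an estimator
$\hat w_{J_j}$.

We still have to select $j$ from the manipulated sample. Call $j$ \emph{admissible} if
there is a set $W$ of at least $2N/3$ voters such that
$|q_U(\tilde X)-j\Delta|\leq2\Delta$ for all large $U\subset W$. Our estimator is
$\hat w_{J_j}$ for the smallest admissible $j$ with $J_j\neq\emptyset$, and $0$ if there is
no such $j$.

Let $\beta\in I$ be the true parameter, suppose $E$ occurs, and let $W_0$ be the set of
voters whose records are unchanged. Since $|W_0|\geq2N/3$, an integer nearest to
$n\rho_\beta/\Delta$ is admissible, with $W=W_0$. Conversely, let $j$ be admissible with
some set $W$. Then $U\coloneqq W\cap W_0$ is large and $q_U(\tilde X)=q_U(X)$. Hence
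$|n\rho_\beta-j\Delta|\leq3\Delta$, that is, $\beta\in J_j$.

So on $E$, the selected index is one of the at most seven non-random indices $j$ with
$\beta\in J_j$. By Lemma \ref{lem:variance} and Chebyshev's inequality,
$|F_j(X)-\IE_\beta F_j|\leq C\sqrt N$ holds for all of them with probability at least
$0.9$. By \eqref{eq:error}, the error is at most $C(\sqrt N+K)/\sqrt n$ with probability at
least $0.85$.

\emph{Case 2: $\theta<\Lambda$ and $n>n_0$.} At low temperature $\theta=\sqrt n$, so this
case occurs only at high temperature. There, Lemma \ref{lem:moments} gives constants with
$4c_2\leq(N-1)\rho_\beta\leq C_2$, and
\[
\IE_{\beta,u}\|s\|^2=nN\big(1+e^{-2u}(N-1)\rho_\beta\big).
\]
Fix a constant $\tau>0$ with $e^{-2\tau}C_2\leq c_2$. Then
$\IE_{\beta,\tau}\|s\|\leq\sqrt{nN(1+c_2)}$.

By Lemma \ref{lem:moments}, the variable $\|s\|^2/\IE_\beta\|s\|^2$ has variance at most
$C/n$ under $\IP_\beta$. The inequality $\sqrt z\geq1+(z-1)/2-(z-1)^2/2$, valid for
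$z\geq0$, then shows that $\IE_\beta\|s\|\geq\sqrt{nN(1+2c_2)}$ for $n>n_0$, if $n_0$ is
large enough. Hence
\[
\IE_\beta\|s\|-\IE_{\beta,\tau}\|s\|\geq c_3\sqrt{nN},\qquad\beta\in I.
\]
Since $\theta<\Lambda$, we can choose a constant $L$ for which the bound in Lemma
\ref{lem:sine} is at most $c_3\sqrt{nN}/4$. Then $H\coloneqq\Phi_L/(2L)$ satisfies
\eqref{eq:gap} with $J=I$ and $c_0=c_3/(4L\tau)$. The required accuracy follows from
\eqref{eq:error}, Lemma \ref{lem:variance}, and Chebyshev's inequality.

\emph{Case 3: $\theta<\Lambda$ and $n\leq n_0$.} We use the average of the observed
absolute margins. On the sincere sample, it has mean $w(\beta)$ and variance at most
$CN/n$. A $K$-manipulation changes it by at most $2K\leq2\sqrt{n_0}\,K/\sqrt n$.

None of the three estimators uses $K$.
\end{proof}

\section{Consequences for Two-Tier Voting Systems}\label{sec:weights}

Consider $M$ independent groups with margins $S_1,\ldots,S_M$. We assume that their sizes
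are odd, so there are no ties. The representative of group $\lambda$ casts the vote
$\chi_\lambda\coloneqq\operatorname{sgn}S_\lambda$. The variables
$\chi_\lambda(|S_\lambda|-v_\lambda)$ are independent and centred. Hence the
\emph{democracy deficit} of weights $v_1,\ldots,v_M$ (see \cite[Section 7]{BMST}) is
\[
\IE\Big[\sum_{\lambda=1}^MS_\lambda-\sum_{\lambda=1}^Mv_\lambda\chi_\lambda\Big]^2
=\sum_{\lambda=1}^M\IV|S_\lambda|+\sum_{\lambda=1}^M\big(v_\lambda-\IE|S_\lambda|\big)^2.
\]
A group of size $N$ with $\beta\in I$ thus makes an unavoidable contribution
$\IV_\beta|S|\asymp N$, to which the squared error of its weight is added. Theorem
\ref{thm:main} determines when the second contribution can be made negligible next to the
first.

\begin{cor}
Let $I$ be as in Theorem \ref{thm:main}. Along any sequence of triples $(n,N,K)$ with
$N\geq N_0$ and $K\leq N/3$,
\[
\frac{\mathcal R(n,N,K)^2}N\to0\quad\text{if and only if}\quad\frac n{1+K^2/N}\to\infty.
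\]
\end{cor}

\begin{proof}
We have $\mathcal R^2/N\asymp\min\{a_N^2/N,(1+K^2/N)/n\}$ and $a_N^2/N\geq1$.
\end{proof}

Coalitions of size $O(\sqrt N)$ therefore change the number of rounds required by at most a
constant factor, and larger coalitions multiply it by a factor of order $K^2/N$. If only
the margins are published, as in a secret ballot, Proposition \ref{prop:margins} shows that
the same goal requires at least $\frac12\exp(cK^2/N)$ rounds.

\appendix
\section*{Appendix}

\begin{lem}[Two-Point Bound]\label{lem:two}
Suppose the data under the parameters $\beta$ and $\beta'$ have distributions at total
variation distance less than $1/2$. If an estimator errs by more than $r$ with probability
at most $1/4$ under each of them, then $r\geq|w(\beta)-w(\beta')|/2$.
\end{lem}

\begin{proof}
Otherwise, the event $\{|\hat w-w(\beta)|\leq r\}$ would have probability at least $3/4$
under the first distribution and at most $1/4$ under the second.
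\end{proof}

\begin{lem}\label{lem:affinity}
Let $\pi$ and $\pi'$ be the distributions on $\{-1,1\}$ with means $\tanh z$ and
$\tanh z'$. Their affinity $\alpha(z,z')\coloneqq\sum_{x=\pm1}\sqrt{\pi(x)\pi'(x)}$ is at
least $e^{-(z-z')^2/8}$. For $y,y'\in\IR^n$, the total variation distance between $Q_y$ and
$Q_{y'}$ is at most $\|y-y'\|/2$.
\end{lem}

\begin{proof}
We have $\alpha(z,z')=\cosh\frac{z+z'}2\big/\sqrt{\cosh z\cosh z'}$, and
$(\ln\cosh)''\leq1$ gives the first claim. Affinities multiply under products, and two
measures with affinity $\alpha$ have total variation distance at most $\sqrt{1-\alpha^2}$.
\end{proof}

\begin{thm}[Bernstein]\label{thm:bernstein}
Let each of $Z_1,\ldots,Z_m$ be a sum of $k$ independent centred random variables with
$\psi_1$ norm at most $b$. Then, with an absolute constant $C$,
\[
\IE\max_{j\leq m}|Z_j|\leq Cb\big(\sqrt{k\ln(2m)}+\ln(2m)\big).
\]
\end{thm}

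\begin{proof}
Apply a union bound to \cite[Theorem 2.8.1]{Vershynin} and integrate the tail.
\end{proof}

\begin{thm}[Efron-Stein]
A square integrable function of independent variables has variance at most
$\sum_i\IE\,\IV_i$, where $\IV_i$ is its variance with respect to the $i$-th variable
alone. In particular, if each variable $Z_i$ satisfies the Poincar\'e inequality
$\IV g(Z_i)\leq b\,\IE g'(Z_i)^2$ for all smooth $g$, then
$\IV f(Z)\leq b\,\IE\|\nabla f(Z)\|^2$ for all smooth bounded $f$.
\end{thm}

\begin{proof}
See \cite[Theorem 3.1]{BLM}.
\end{proof}

\begin{thm}[Muckenhoupt]\label{thm:hardy}
Let $p$ be positive and continuous on $[a,b)$, where $b\leq\infty$, and set
$B\coloneqq\sup_{a<y<b}\int_y^bp\int_a^y1/p$. Then every continuously differentiable $g$
satisfies
\[
\int_a^b\big(g-g(a)\big)^2p\leq4B\int_a^b(g')^2p.
\]
\end{thm}

\begin{proof}
See \cite{Muckenhoupt}.
\end{proof}

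\end{document}
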